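# Certifying Confidence as Tightly as Running Time Allows

Claude

*Autonomous unpublished manuscript*

## Abstract

Randomized smoothing gives lower bounds on the confidence of a classifier under attack, but these bounds can be far below the true worst-case confidence. We study how much computation it takes to close the gap. We construct a hierarchy of certificates that use the positions of the Gaussian samples as well as their scores. Level $k$ runs in time $(dk)^{O(k)}$ in dimension $d$ and applies to every base classifier. Let $\rho$ be the Euclidean radius of the threat set in units of the noise level. Level $k$ is within $O(\rho^2/\sqrt k)$ of the truth for $\ell_\infty$ attacks and within $O(\rho^4/k)$ for $\ell_2$ attacks, with absolute constants. We then show that both powers of $k$ are optimal among all certification algorithms, including those that can inspect the base classifier. For $\ell_\infty$ this follows from the exponential time hypothesis, and the power of $\rho$ is optimal too. For $\ell_2$ it follows from the conjectured hardness of tensor PCA.

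## 1 Introduction

Small perturbations of an input can change the prediction of a neural network [1]. Randomized smoothing defends against them by averaging a base classifier over Gaussian noise [2, 3]. Kumar, Levine, Feizi and Goldstein [4] extended its guarantees from labels to confidence scores. They showed that the distribution of the sampled scores yields a better certificate than their mean. They closed by suggesting that further information, such as the spatial distribution of the votes or properties of the base classifier, might give stronger certificates still.

There is much to gain. Consider a base classifier that equals 1 on very thin stripes covering 90% of space and 0 elsewhere. Its smoothed confidence is about 0.9 everywhere. A half-space has the same distribution of scores, so at a radius of three noise standard deviations the certificate of [4] is below 0.05.

In this work, we ask how close *any* certificate can get to the true worst-case confidence in a given amount of time. Write $\varepsilon$ for the permitted gap. Our bounds on the logarithm of the running time are as follows, up to logarithmic factors in the upper bounds and a power $1-o(1)$ in the lower bounds.

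| Threat | Sufficient for every classifier | Necessary | Assumption for the lower bound |
|---|---|---|---|
| $\ell_\infty$ | $\rho^4/\varepsilon^2$ | $\rho^4/\varepsilon^2$ | exponential time hypothesis |
| $\ell_2$ | $\rho^4/\varepsilon$ | $\rho^3/\varepsilon$ | hardness of tensor PCA |

Thus the worst-case confidence of every smoothed classifier can be certified to any fixed accuracy in polynomial time when $\rho$ is fixed. However, the gap can only shrink like a power of the logarithm of the running time. That power is $1/2$ for $\ell_\infty$ and $1$ for $\ell_2$. For $\ell_2$ we do not determine the power of $\rho$, and from the exponential time hypothesis alone we obtain the weaker lower bound $\varepsilon^{-2/3}$.

The main step is the $\ell_2$ upper bound. Our certificate minimizes the confidence over a convex relaxation of the set of attacks, so we must turn a relaxed attack into a real one. We observe the relaxed attack through a Gaussian channel. Its posterior mean is a real attack that loses $O(1/\sqrt k)$. On a Euclidean ball we can also restore the posterior covariance, and we show that doing so squares the error.

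**Related work:** Gradient-based certificates were developed in [5, 6], and [5] asks what other spatial information can be used efficiently. Mohapatra et al. [6] observe that the derivatives of all orders determine the smoothed classifier, without giving a rate or an algorithm. Double sampling [7] is tight if its second distribution is supported exactly on a decision region. The limits proved in [8] concern certificates that use only class probabilities. Exact verification of unsmoothed networks is NP-hard [9].

Our relaxation is the sum-of-squares hierarchy [10, 11]. Its $O(d^2/k^2)$ rate on the sphere [12] is useful once $k$ is of order $d$. For additive error relative to the Frobenius norm, the tensor algorithms of [13, 14] have $1/\varepsilon^2$ in the exponent. Rounding by conditioning and reweighting comes from [15, 16], and the bound on the posterior covariance is the one used in stochastic localization [17]. We also use Tweedie's formula and Bochner's identity.

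## 2 Background and Notation

Fix an input $x\in\mathbb R^d$, a noise level $\sigma$, a radius $R$ and $p\in\{2,\infty\}$. Let $f:\mathbb R^d\to[0,1]$ be a measurable score function, and let $\bar f(x)=\mathbb E f(x+\sigma G)$, where $G$ is a standard Gaussian vector. The quantity to be certified is
$$\mathrm{OPT}=\min_{\|v\|_p\le R}\bar f(x+v).$$
Set $\rho=R/\sigma$ if $p=2$, and $\rho=R\sqrt d/\sigma$ if $p=\infty$. We assume $\rho\ge1$. A smaller radius reduces to $\rho=1$ by regarding part of the noise as part of the base classifier.

We normalize $x=0$ and $\sigma=1$. We also add one coordinate that $f$ ignores, and put $n=d+1$. Let $D\subset\mathbb R^n$ be the Euclidean ball of radius $\rho$, intersected when $p=\infty$ with $\{|v_i|\le R \text{ for } i\le d\}$. Then OPT is the minimum of $\bar f$ on $D$, and it is attained on the sphere of radius $\rho$.

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the Frobenius norm of a matrix or tensor. In Section 3, the symbols $\lesssim$ and $O(\cdot)$ hide absolute constants. Define
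$$P_sf(z)=\mathbb E f(z+\sqrt s\,G),\qquad F_t=P_{1-t}f,\qquad F=F_0=\bar f.$$
Then $F=P_tF_t$ and $\partial_tF_t=-\frac12\Delta F_t$.

**Lemma 1.** *For $0\le t\le\frac12$ and $j\ge0$, we have $\|\nabla^jF_t\|\le\sqrt{2^j j!}$ everywhere.*

*Proof.* For a symmetric tensor $T$,
$$\langle T,\nabla^jP_sf(z)\rangle=s^{-j/2}\,\mathbb E\big[f(z+\sqrt sG)\,\langle T,\mathrm{He}^{(j)}(G)\rangle\big],$$
where $\mathrm{He}^{(j)}$ is the Hermite tensor. The last factor has second moment $j!\|T\|^2$. Apply Cauchy–Schwarz with $s\ge\frac12$. ∎

A *level-$k$ pseudo-expectation* is a linear functional $\tilde{\mathbb E}$ on polynomials in $v\in\mathbb R^n$ of degree at most $2k+2$, such that

- $\tilde{\mathbb E}1=1$, and $\tilde{\mathbb E}w^2\ge0$ whenever $\deg w\le k+1$;
- $\tilde{\mathbb E}[(|v|^2-\rho^2)w]=0$ whenever $\deg w\le2k$;
- if $p=\infty$, then $\tilde{\mathbb E}[(R^2-v_i^2)w^2]\ge0$ whenever $i\le d$ and $\deg w\le k$.

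Evaluation at a point of $D$ with $|v|=\rho$ is an example. These conditions define a semidefinite program of size $n^{O(k)}$.

## 3 Certifying Confidence Scores

Samples drawn around the input can estimate the confidence at a perturbed point $v$ if they are weighted by a likelihood ratio. We replace this ratio by a polynomial in $v$ that is a sum of squares.

Fix an integer $k\ge16\rho^2$, and set
$$\tau_0=4\rho^2/k\le\tfrac14,\qquad b=\sqrt k/4,\qquad \beta=4^{-k}.$$
With $\mathrm{He}_j$ the probabilists' Hermite polynomials, define
$$h_j(v,z)=\frac{b^j}{j!}\mathrm{He}_j\Big(\frac{\langle z,v\rangle}{\rho}\Big),\qquad \psi=\sum_{j=0}^kh_j,\qquad W=\frac{e^{-b^2}\psi^2+\beta}{N},$$
where $N=\beta+e^{-b^2}\sum_{j\le k}b^{2j}/j!$. For an independent standard Gaussian vector $Z$, let
$$g(v)=\mathbb E\big[W(v,Z)\,f(\sqrt{\tau_0}\,Z+\sqrt{1-\tau_0}\,G)\big],\qquad V_k=\min_{\tilde{\mathbb E}}\tilde{\mathbb E}g.$$
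The argument of $f$ is an ordinary smoothing sample, and $g$ is a polynomial of degree at most $2k$.

We first check soundness. For $|v|=\rho$, the variables $h_j(v,Z)$ are orthogonal, with second moments $b^{2j}/j!$. Hence $\mathbb EW(v,Z)=1$. The Poisson tail bound gives
$$e^{-b^2}\sum_{j\ge k}b^{2j}/j!\le(e/16)^k\le\beta,\tag{1}$$
so $1\le N\le1+\beta$.

By the Hermite generating function, $\mathcal L=e^{-b^2}(\sum_{j\ge0}h_j)^2$ is the likelihood ratio for shifting $\sqrt{\tau_0}Z$ by $v$. By (1) and Cauchy–Schwarz, $\mathbb E|W-\mathcal L|\le2\sqrt\beta+2\beta$. Both weights have mean one and $0\le f\le1$, so $|g(v)-F(v)|\le2^{1-k}$ on the sphere. Therefore
$$V_k\le\mathrm{OPT}+2^{1-k}.$$

Appendix B shows how to estimate $V_k$ within $2^{-k}$, with probability $1-\alpha$, in time $(dk)^{O(k)}\log(2/\alpha)$. Each evaluation of $f$ counts as one step. Our certificate $L_k$ is this estimate minus $3\cdot2^{-k}$. With probability $1-\alpha$,
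$$V_k-2^{2-k}\le L_k\le\mathrm{OPT}.\tag{2}$$
It remains to show that $V_k$ is not much smaller than OPT.

### 3.1 A first bound using posterior means

**Theorem 2.** *For $p\in\{2,\infty\}$, every $f$ and every $k\ge16\rho^2$, with probability at least $1-\alpha$,*
$$\mathrm{OPT}-O(\rho^2/\sqrt k)\le L_k\le\mathrm{OPT}.$$

If $v$ were a real random attack, we could observe $y=v+\sqrt\tau G$ and form the posterior mean $\mu(y)$ and covariance $C(y)$. These would satisfy $\tau\nabla\mu=C$. The next lemma, proved in Appendix A, provides the same objects for a pseudo-expectation, up to small errors.

**Lemma 3.** *For every level-$k$ pseudo-expectation there are $\tau\in[\tau_0,2\tau_0]$, a random vector $y\in\mathbb R^n$ with Gaussian tails, smooth vector fields $\mu(y),e(y)$ and a smooth matrix field $C(y)$ with the following properties. Here $J=\tau\nabla\mu$.*

*(a) $\mathbb EF_\tau(y)=\tilde{\mathbb E}g$.*

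*(b) Everywhere, $\mu\in D$, $C\succeq0$ and $|\mu|^2+\operatorname{tr}C=\rho^2$.*

*(c) The fields and their derivatives have polynomial growth. For every smooth vector field $a(y)$ with this property,*
$$\mathbb E\langle a,y-\mu\rangle=\tau\,\mathbb E\operatorname{div}a+\mathbb E\langle a,e\rangle.$$

*(d) $\mathbb E\|J\|^2\le2\rho^2\tau$, $\ \mathbb E\|J-C\|^2\le\tau^2$ and $\mathbb E|e|^2\le\tau^2$.*

*Proof of Theorem 2.* Apply Lemma 3 to a minimizer, so that $\tilde{\mathbb E}g=V_k$. We move from $y$ to $\mu$ while restoring the missing smoothing. For $s\in[0,1]$, put
$$y_s=(1-s)y+s\mu,\qquad t_s=(1-s)^2\tau.$$
Let $H_t$ be $F_t$ or any fixed partial derivative of it. Let $u_s$, $a_s$ and $A_s$ be the value, gradient and Hessian of $H_{t_s}$ at $y_s$, viewed as functions of $y$. The chain rule gives
$$\partial_su_s=\langle a_s,\mu-y\rangle+(1-s)\tau\operatorname{tr}A_s,\qquad \tau\operatorname{div}a_s=(1-s)\tau\operatorname{tr}A_s+s\langle A_s,J\rangle.$$
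Apply Lemma 3(c) to $\varphi a_s$, for a smooth function $\varphi(y)$ satisfying the growth condition. The trace terms, which could grow with the dimension, cancel:
$$\mathbb E[\varphi\,\partial_su_s]=-\mathbb E\big[\tau\langle\nabla\varphi,a_s\rangle+s\varphi\langle A_s,J\rangle+\varphi\langle a_s,e\rangle\big].\tag{3}$$

Take $\varphi=1$ and $H=F$, and integrate over $s$. Lemmas 1 and 3 give
$$\mathbb EF(\mu)=V_k-\int_0^1s\,\mathbb E\big\langle\nabla^2F_{t_s}(y_s),J\big\rangle\,ds+O(\tau).\tag{4}$$
The integral is $O(\rho\sqrt\tau)$. Since $\mu\in D$, we get $\mathrm{OPT}\le V_k+O(\rho\sqrt\tau)$. Now use $\tau\le8\rho^2/k$ and (2). ∎

### 3.2 The Euclidean certificate

For $\ell_2$ attacks, the same certificate converges quadratically faster.

**Theorem 4.** *For $p=2$, every $f$ and every $k\ge16\rho^2$, with probability at least $1-\alpha$,*
$$\mathrm{OPT}-O(\rho^4/k)\le L_k\le\mathrm{OPT}.$$

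Appendix C obtains the same guarantee in time $d^{O(1)}\exp(O(k(\rho^2+\log k)))\log(2/\alpha)$. For fixed $\rho$ and $\alpha$, a gap of $\varepsilon\le\frac12$ therefore costs $d^{O(1)}(1/\varepsilon)^{O(1/\varepsilon)}$.

**Computing the certified radius.** Let $R^*(c)$ be the largest radius on which the confidence stays at least $c$. Choose $k$ so that the gap is at most $\varepsilon$ throughout a search interval. The test $L_k\ge c$ passes at radii up to $R^*(c+\varepsilon)$ and fails at radii above $R^*(c)$. If the interval contains both values, binary search returns a sound radius that is at least $R^*(c+\varepsilon)$ minus the search precision. The failure probability is divided among the tests.

### 3.3 Proof of Theorem 4

We keep the notation of the previous proof and set $\Gamma=\rho^2\tau\le8\rho^4/k$. By Lemma 3(d), each of $\tau$, $\mathbb E\|J\|^2$ and $\mathbb E\|C\|^2$ is $O(\Gamma)$. We need two lemmas. The first says that the Hessian in (4) barely changes along the path, even though the path may be long.

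**Lemma 5.** *Let $U_s=\nabla^2F_{t_s}(y_s)$. Then $\mathbb E\|U_s-U_0\|^2\lesssim\Gamma$ for all $s\in[0,1]$.*

*Proof.* Let $S(s)=\mathbb E\|U_s-U_0\|^2$. Apply (3) to each entry $u_s$ of $U_s$, with $\varphi=u_s-u_0$. Since $C\succeq0$,
$$\begin{aligned}-\tau\langle\nabla\varphi,a_s\rangle&=-(1-s)\tau|a_s|^2-s\,a_s^\top Ja_s+\tau\langle a_0,a_s\rangle\\&\le\|J-C\|\,|a_s|^2+\tau|a_0||a_s|.\end{aligned}$$
Now sum over the entries. The sums of $|a_s|^2$ and of $\|A_s\|^2$ are the squared norms of the third and fourth derivative tensors, so they are $O(1)$ by Lemma 1. Cauchy–Schwarz gives
$$S'\lesssim\tau+\sqrt S\,\Big(\sqrt{\mathbb E\|J\|^2}+\sqrt{\mathbb E|e|^2}\Big)\lesssim S+\Gamma.$$
Since $S(0)=0$, Grönwall's inequality completes the proof. ∎

The second lemma says that a direction chosen smoothly from the posterior mean has small posterior variance on average.

**Lemma 6.** *Let $a(y)=\chi(\mu(y))$, where $\chi$ is smooth and satisfies $|\chi|\le1$ and $\|\nabla\chi\|_{\mathrm{op}}\le1$ on $D$. Then $\mathbb E\,a^\top Ca\lesssim\Gamma$.*

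*Proof.* Put $\delta=\langle a,y-\mu\rangle-\tau\operatorname{div}a$ and $a'=(\nabla a)a$. Lemma 3(c), applied to $\delta a$, gives
$$\mathbb E\delta^2=\tau\,\mathbb E\langle a,\nabla\delta\rangle+\mathbb E[\delta\langle a,e\rangle].$$
By direct differentiation,
$$\langle a,\nabla\delta\rangle=\langle a',y-\mu\rangle-\tau\operatorname{div}a'+\tau\operatorname{tr}\big((\nabla a)^2\big)+|a|^2-a^\top(\nabla\mu)a.$$
Apply Lemma 3(c) to $a'$ and rearrange:
$$\mathbb E\,a^\top Ja=\tau\,\mathbb E|a|^2+\mathbb E\operatorname{tr}\big((\tau\nabla a)^2\big)+\tau\,\mathbb E\langle a',e\rangle+\mathbb E\big[\delta\langle a,e\rangle-\delta^2\big].$$
We have $\|\tau\nabla a\|\le\|J\|$, and the last bracket is at most $|e|^2/4$. So the right side is at most
$$\tau+\mathbb E\|J\|^2+\mathbb E\big[\|J\||e|\big]+\tfrac14\mathbb E|e|^2\lesssim\Gamma.$$
Replacing $J$ by $C$ on the left costs at most $\tau$. ∎

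We now construct a real attack in two steps.

**Restoring the covariance.** By Lemma 5, $\mathbb E\|U_s-U_1\|^2\lesssim\Gamma$, where $U_1=\nabla^2F(\mu)$. By Cauchy–Schwarz, we may replace $U_s$ by $U_1$ and $J$ by $C$ in (4) at a cost of $O(\Gamma)$. Thus
$$\mathbb EF(\mu)+\tfrac12\mathbb E\langle\nabla^2F(\mu),C\rangle=V_k+O(\Gamma).$$
Given $y$, draw $\xi\sim\mathcal N(0,C)$ and put $w=\mu+\xi$. For smooth $\varphi$ satisfying the growth condition,
$$\frac{d}{d\lambda}\mathbb E_\xi\,\varphi(\mu+\sqrt\lambda\,\xi)=\tfrac12\mathbb E_\xi\big\langle\nabla^2\varphi(\mu+\sqrt\lambda\,\xi),C\big\rangle.\tag{5}$$
Using (5) twice, together with Lemma 1, we get
$$\mathbb E_\xi F(w)=F(\mu)+\tfrac12\langle\nabla^2F(\mu),C\rangle+O(\|C\|^2).$$
Hence
$$\mathbb EF(w)=V_k+O(\Gamma).\tag{6}$$

**Returning to the ball.** The point $w$ need not lie in $D$, but
$$\pi(w)=\frac{2\rho^2w}{\rho^2+|w|^2}$$
always does. Let $\omega=|w|^2-\rho^2$ and $\varphi(w)=\langle\nabla F(w),w\rangle$. Then $\pi(w)-w=-\omega w/(\rho^2+|w|^2)$, which has length at most $|\omega|/(2\rho)$. Also,
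$$\frac1{\rho^2+|w|^2}=\frac1{2\rho^2}-\frac{\omega}{2\rho^2(\rho^2+|w|^2)}.$$
Taylor's theorem, Lemma 1 and $\rho\ge1$ therefore give
$$F(\pi(w))=F(w)-\frac{\omega\,\varphi(w)}{2\rho^2}+O\Big(\frac{\omega^2}{\rho^2}\Big).\tag{7}$$

By Lemma 3(b), $\omega=2\langle\mu,\xi\rangle+|\xi|^2-\operatorname{tr}C$. Gaussian integration by parts yields
$$\mathbb E_\xi\,\omega^2=4\mu^\top C\mu+2\|C\|^2,$$
$$\mathbb E_\xi[\omega\varphi(w)]=2\mu^\top C\,\mathbb E_\xi\nabla\varphi(w)+\mathbb E_\xi\langle C^2,\nabla^2\varphi(w)\rangle.$$

Since $\nabla^j\varphi(w)=\nabla^{j+1}F(w)[w]+j\nabla^jF(w)$, Lemma 1 gives $\|\nabla^j\varphi(w)\|\lesssim1+|w|$ for $j\le3$. Moreover, $\mathbb E_\xi|\mu+\sqrt\lambda\xi|\le\rho$ for $0\le\lambda\le1$. So (5) gives
$$|\mathbb E_\xi\nabla\varphi(w)-\nabla\varphi(\mu)|\lesssim\rho\|C\|.$$
Using $|C\mu|\le\rho\|C\|$ and $C\succeq0$, we conclude that
$$\mathbb E_\xi\,\omega^2+\big|\mathbb E_\xi[\omega\varphi(w)]\big|\lesssim\mu^\top C\mu+\nabla\varphi(\mu)^\top C\,\nabla\varphi(\mu)+\rho^2\|C\|^2.$$

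On $D$, the identity map and $\nabla\varphi$ have values and Jacobian operator norms that are $O(\rho)$. By Lemma 6, the right side has expectation $O(\rho^2\Gamma)$. Equations (6) and (7) now give
$$\mathrm{OPT}\le\mathbb EF(\pi(w))\le V_k+O(\Gamma).$$
Together with (2), this proves Theorem 4. ∎

## 4 Confidence measures

Let $f_1,\dots,f_K$ be the softmax scores of a base classifier. Taking $f=f_i$ certifies the average prediction score of class $i$, which is the first measure studied in [4].

The second measure is the margin. It is bounded in [4] through $\mathbb E[f_i-\max_{j\ne i}f_j]$, which can be smaller than the margin $\bar f_i-\max_{j\ne i}\bar f_j$ of the smoothed classifier. Our results apply to the latter directly. Certify $(1+f_i-f_j)/2$ for each $j\ne i$ with failure probability $\alpha/K$, and let $L$ be the smallest result. Then $2L-1$ is a lower bound on the worst-case margin, with the gaps stated in Theorems 2 and 4. Taking the $f_j$ to be class indicators covers smoothing by majority vote.

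## 5 Can any certificate converge faster?

We now compare our hierarchy with all other algorithms. The hard base classifiers are explicit clipped polynomials, so knowing the base classifier does not help. We use two hypotheses.

**Randomized exponential time hypothesis (ETH).** Randomized algorithms for 3-SAT need time exponential in the number of variables. We use a standard consequence of sparsification [18], the quasi-linear PCP theorem [19] and the reductions of [20]. There is a constant $\Delta_0$ such that, for every $\gamma>0$, the maximum cut of $d$-vertex graphs of degree at most $\Delta_0$ cannot be estimated within $o(d)$ in time $\exp(d^{1-\gamma})$.

**Tensor PCA hypothesis.** Let $T_0$ be a $d\times d\times d$ tensor of independent standard Gaussians, and let $u$ be uniform in $\{\pm d^{-1/2}\}^d$. For fixed $0<\eta<1/4$ and $\gamma>0$, no algorithm running in time $\exp(d^{1-4\eta-\gamma})$ distinguishes $T_0$ from $T_0+d^{1/2+\eta}u^{\otimes3}$ with probability $1-o(1)$. This conjecture says that the known subexponential algorithms [21] have the best exponent. It is supported by low-degree lower bounds [22].

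**Theorem 7.** *Fix $\gamma\in(0,1)$. In each case below, no randomized algorithm that is given $f$ explicitly can estimate OPT within $\varepsilon$, with probability $2/3$, in time $\exp(\kappa^{1-\gamma}\log^{O(1)}d)$.*

1. *$p=\infty$ and $\kappa=\rho^4/\varepsilon^2$, under ETH. This holds even if $\rho=d^\theta$, for any fixed $\theta\in[0,1/4]$.*
2. *$p=2$ and $\kappa=\rho^3/\varepsilon$, under the tensor PCA hypothesis. This holds even if $\rho=d^\theta$, for any fixed $\theta\in[0,1/3)$.*
3. *$p=2$, $\rho=1$ and $\kappa=\varepsilon^{-2/3}$, under ETH.*

In the proof we work in $\mathbb R^d$ and write $B$ for the threat ball. All three reductions use the following lemma.

**Lemma 8.** *Let $Q$ be a polynomial of degree at most 4 with $\sum_{j=0}^4\|\nabla^jQ(v)\|^2\le1$ on $B$. For large $d$ there is an explicit $f:\mathbb R^d\to[0,1]$ such that, on $B$,*
$$\Big|\bar f(v)-\frac12-\frac{Q(v)}{\log^3d}\Big|\le d^{-3}.$$

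*Proof.* Put $\hat Q=Q-\frac12\Delta Q+\frac18\Delta^2Q$, so that $P_1\hat Q=Q$. Its Hermite expansion gives, for $v\in B$,
$$\mathbb E\hat Q(v+G)^2=\sum_j\|\nabla^jQ(v)\|^2/j!\le1.$$
Let $f$ be $\frac12+\hat Q/\log^3d$, clipped to $[0,1]$. By Gaussian hypercontractivity [23], a polynomial of degree at most 4 with second moment at most 1 exceeds $t$ in absolute value with probability $O(e^{-c\sqrt t})$. So clipping occurs with probability $\exp(-\Omega(\log^{3/2}d))$. By Cauchy–Schwarz, it changes the mean by at most $d^{-3}$. ∎

*Proof of Theorem 7.* Throughout, $c_0$ is a sufficiently large constant. In parts 1 and 3, $A$ is the adjacency matrix of a graph of degree at most $\Delta_0$ with edge set $E$. Thus $\|A\|_{\mathrm{op}}\le\Delta_0$ and $\|A\|\le\sqrt{\Delta_0d}$. Put
$$\nu=\min_{s\in\{\pm1\}^d}\frac{s^\top As}{d}=\frac{2|E|-4\,\mathrm{maxcut}}d\le0.$$
Under ETH, $\nu$ cannot be estimated within $o(1)$ in time $\exp(d^{1-\gamma}\log^{O(1)}d)$.

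*Part 1.* Let $Q(v)=v^\top Av/(c_0\sqrt d)$. Since $\rho\le d^{1/4}$, Lemma 8 applies. The polynomial is multilinear, so its minimum on the cube is attained at a vertex and equals $\rho^2\nu/(c_0\sqrt d)$. Accuracy $\varepsilon=\rho^2/(\sqrt d\log^4d)$ therefore determines $\nu$ within $o(1)$. For this accuracy, $\kappa=d\log^8d$, which gives the contradiction.

*Part 2.* Choose $0<\eta<\min(\gamma/4,\,1-3\theta,\,1/6)$. Given an input tensor $T$, let $Q(v)=T(v,v,v)/(c_0d^{3/2})$.

With probability $1-o(1)$, we have $\|T_0\|=O(d^{3/2})$ and, by the usual net bound, $T_0$ is $O(\sqrt d)$ on all triples of unit vectors. Under either input distribution, it follows that on $B$,
$$|Q|=O(\rho^3d^{\eta-1}),\quad|\nabla Q|=O(\rho^2d^{\eta-1}),\quad\|\nabla^2Q\|=O(\rho\,d^{\eta-1/2}),\quad\|\nabla^3Q\|=O(1/c_0).$$
So Lemma 8 applies.

Without the planted term, $\min_BQ\ge-O(\rho^3/d)$. With it, $Q(-\rho u)\le-\Omega(\rho^3d^{\eta-1})$. Accuracy $\varepsilon=\rho^3/d$ separates these cases, and repetition raises the success probability to $1-o(1)$. Here $\kappa=d$. Since $\gamma>4\eta$, this contradicts the hypothesis.

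*Part 3.* Let $\lambda=\log d$, and consider the quartic form
$$Q_0(v)=\lambda\Big(d\sum_iv_i^4-|v|^4\Big)+|v|^2\,v^\top Av.$$
For a unit vector $v$, let $s$ be its sign vector and put $r=|v-s/\sqrt d|$. Then
$$d\sum_iv_i^4-1=\frac1d\sum_i(dv_i^2-1)^2\ge r^2,\qquad v^\top Av\ge\nu-2\Delta_0r.$$
Hence the minimum of $Q_0$ on the sphere lies in $[\nu-\Delta_0^2/\lambda,\nu]$. Since $Q_0$ is homogeneous and $\nu\le0$, its minimum on the ball is the same.

The coefficient tensor of $Q_0$ has norm $O(\lambda d^{3/2})$, so Lemma 8 applies to $Q=Q_0/(c_0\lambda d^{3/2})$. Accuracy $\varepsilon=d^{-3/2}/\log^5d$ determines $\nu$ within $o(1)$, and $\kappa=d\log^{O(1)}d$. This contradicts ETH. ∎

## 6 Conclusion

The positions and scores of ordinary smoothing samples suffice to certify the worst-case confidence of any smoothed classifier to any accuracy. At a fixed value of $\rho$, and under the stated hypotheses, the logarithm of the required time grows like $\varepsilon^{-2+o(1)}$ for $\ell_\infty$ attacks and $\varepsilon^{-1+o(1)}$ for $\ell_2$ attacks, up to logarithms of the dimension. Full knowledge of the base classifier does not improve these exponents.

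Two questions remain for $\ell_2$. One is whether the right power of $\rho$ is 3, 4 or something in between. The other is whether the $1/\varepsilon$ lower bound follows from ETH alone.

## 7 Broader Impact

These results are theoretical. The hierarchy is too expensive for present image models, and we report no experiments. The lower bounds concern worst-case classifiers, so trained networks may admit cheaper tight certificates. As in [4], a certified score need not be a calibrated probability that the prediction is correct.

## References

[1] C. Szegedy et al. Intriguing properties of neural networks. ICLR, 2014.

[2] M. Lécuyer, V. Atlidakis, R. Geambasu, D. Hsu, S. Jana. Certified robustness to adversarial examples with differential privacy. IEEE S&P, 2019.

[3] J. Cohen, E. Rosenfeld, J. Z. Kolter. Certified adversarial robustness via randomized smoothing. ICML, 2019.

[4] A. Kumar, A. Levine, S. Feizi, T. Goldstein. Certifying confidence via randomized smoothing. NeurIPS, 2020.

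[5] A. Levine, A. Kumar, T. Goldstein, S. Feizi. Tight second-order certificates for randomized smoothing. arXiv:2010.10549.

[6] J. Mohapatra, C.-Y. Ko, T.-W. Weng, P.-Y. Chen, S. Liu, L. Daniel. Higher-order certification for randomized smoothing. NeurIPS, 2020.

[7] L. Li, J. Zhang, T. Xie, B. Li. Double sampling randomized smoothing. ICML, 2022.

[8] G. Yang, T. Duan, J. E. Hu, H. Salman, I. Razenshteyn, J. Li. Randomized smoothing of all shapes and sizes. ICML, 2020.

[9] G. Katz, C. Barrett, D. Dill, K. Julian, M. Kochenderfer. Reluplex: an efficient SMT solver for verifying deep neural networks. CAV, 2017.

[10] J. B. Lasserre. Global optimization with polynomials and the problem of moments. SIAM J. Optim., 2001.

[11] P. Parrilo. Semidefinite programming relaxations for semialgebraic problems. Math. Program., 2003.

[12] K. Fang, H. Fawzi. The sum-of-squares hierarchy on the sphere and applications in quantum information theory. Math. Program., 2021.

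[13] W. F. de la Vega, M. Karpinski, R. Kannan, S. Vempala. Tensor decomposition and approximation schemes for constraint satisfaction problems. STOC, 2005.

[14] F. Brandão, M. Christandl, J. Yard. A quasipolynomial-time algorithm for the quantum separability problem. STOC, 2011.

[15] B. Barak, P. Raghavendra, D. Steurer. Rounding semidefinite programming hierarchies via global correlation. FOCS, 2011.

[16] B. Barak, P. Kothari, D. Steurer. Quantum entanglement, sum of squares, and the log rank conjecture. STOC, 2017.

[17] R. Eldan. Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. Probab. Theory Related Fields, 2020.

[18] R. Impagliazzo, R. Paturi, F. Zane. Which problems have strongly exponential complexity? J. Comput. System Sci., 2001.

[19] I. Dinur. The PCP theorem by gap amplification. J. ACM, 2007.

[20] C. Papadimitriou, M. Yannakakis. Optimization, approximation, and complexity classes. J. Comput. System Sci., 1991.

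[21] A. Wein, A. El Alaoui, C. Moore. The Kikuchi hierarchy and tensor PCA. FOCS, 2019.

[22] D. Kunisky, A. Wein, A. Bandeira. Notes on computational hardness of hypothesis testing: predictions using the low-degree likelihood ratio. arXiv:1907.11636.

[23] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[24] M. Grötschel, L. Lovász, A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[25] A. De, E. Mossel, J. Neeman. Robust testing of low-dimensional functions. STOC, 2021.

## A Proof of Lemma 3

**The fields at time $\tau_0$.** Let $\phi_t$ be the density of $\mathcal N(0,tI)$. Evaluating $W$ at $z=y/\sqrt{\tau_0}$, define
$$q_0=\tilde{\mathbb E}[W]\,\phi_{\tau_0},\qquad M_0=\tilde{\mathbb E}[vW]\,\phi_{\tau_0},\qquad X_0=\tilde{\mathbb E}[vv^\top W]\,\phi_{\tau_0}.$$
Each $\mathbb E_Z[h_ih_j]$ is a polynomial in $|v|^2$, so its pseudo-expectation equals its value on the sphere. Hence $q_0$ is a probability density. Since $W$ is a sum of squares,
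$$\begin{pmatrix}q_0&M_0^\top\\M_0&X_0\end{pmatrix}\succeq0,\qquad\operatorname{tr}X_0=\rho^2q_0,\qquad(X_0)_{ii}\le R^2q_0\ \text{ if } p=\infty,\ i\le d.\tag{8}$$

From $\mathrm{He}_j'=j\,\mathrm{He}_{j-1}$ and $2b\sqrt{\tau_0}=\rho$, we get
$$\sqrt{\tau_0}\,\nabla_zW=v\,(W-r),\qquad r=\frac{e^{-b^2}\psi h_k+\beta}N.$$
Consequently,
$$\tau_0\nabla q_0+yq_0=M_0+E_1,\qquad\tau_0\nabla M_0+M_0y^\top=X_0+E_2,\tag{9}$$
where $E_1=-\tilde{\mathbb E}[vr]\phi_{\tau_0}$ and $E_2=-\tilde{\mathbb E}[vv^\top r]\phi_{\tau_0}$.

Put $W'=(e^{-b^2}h_k^2+\beta)/N$. Cauchy–Schwarz holds for $\tilde{\mathbb E}$ on polynomials of degree at most $k+1$. With the sphere constraint, it gives
$$|\tilde{\mathbb E}[vr]|^2\le\rho^2\,\tilde{\mathbb E}W\,\tilde{\mathbb E}W',\qquad\|\tilde{\mathbb E}[vv^\top r]\|^2\le\rho^4\,\tilde{\mathbb E}W\,\tilde{\mathbb E}W'.$$
By (1), $\int\tilde{\mathbb E}[W']\phi_{\tau_0}\le2\beta$. Therefore
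$$\int\frac{|E_1|^2}{q_0}\le2\rho^2\beta,\qquad\int\frac{\|E_2\|^2}{q_0}\le2\rho^4\beta.\tag{10}$$

**Later times.** For $\tau\in[\tau_0,2\tau_0]$, apply $P_{\tau-\tau_0}$ to $q_0,M_0,X_0,E_1,E_2$. Call the results $q,M,X,E_1',E_2'$. All three displays persist:

- Conditions (8) are preserved by averaging.
- Equations (9) hold with $\tau$ in place of $\tau_0$, because $P_s(yu)=yP_su+s\nabla P_su$.
- Bounds (10) hold because $|P_sE|^2/P_sq_0\le P_s(|E|^2/q_0)$.

Let $y$ have density $q$, and set
$$\mu=M/q,\qquad C=X/q-\mu\mu^\top,\qquad e=E_1'/q.$$
Each of the five functions is $\phi_\tau$ times a polynomial, and the polynomial for $q$ is at least $\beta/N$. This proves the claims about smoothness, growth and tails.

Part (b) follows from (8). Part (a) follows from $\int F_\tau q=\int F_{\tau_0}q_0=\tilde{\mathbb E}g$. Equations (9) become
$$\tau\nabla\log q=\mu-y+e,\qquad J=C+E_2'/q-\mu e^\top.$$
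The first gives (c) by integration by parts. By (10), the root mean squares of $|e|$ and $\|J-C\|$ are at most $3\rho^22^{-k}\le\tau$.

**Choosing $\tau$.** Both $q$ and $M$ solve $\partial_\tau=\frac12\Delta$. Integration by parts gives
$$\frac d{d\tau}\int\frac{|M|^2}q=-\int q\,\|\nabla\mu\|^2.$$
The integral on the left is $\mathbb E|\mu|^2\in[0,\rho^2]$. So some $\tau\in[\tau_0,2\tau_0]$ has $\mathbb E\|\nabla\mu\|^2\le\rho^2/\tau_0$. For this $\tau$, we have $\mathbb E\|J\|^2\le2\rho^2\tau$, which completes (d). ∎

## B Computing the certificate

Use monomials in $v/\rho$. Their pseudo-expectations lie in $[-1,1]$. For squared monomials this follows by expanding $|v/\rho|^{2j}$, and for the others it follows by Cauchy–Schwarz. It therefore suffices to estimate the coefficients of $g$ with total absolute error $2^{-k-1}$.

There are at most $(n+1)^{2k}$ coefficients. Each coefficient of $W(\cdot,Z)$ is a polynomial of degree at most $2k$ in $Z$ whose own coefficients have size $k^{O(k)}$. Its second moment is thus $(nk)^{O(k)}$. The median-of-means estimator reaches the required accuracy with $(nk)^{O(k)}\log(2/\alpha)$ samples.

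After rescaling by $\rho$, the feasible set is bounded and depends only on $d$, $k$ and $p$. A relative interior point is given by the uniform distribution on the threat ball, lifted to the sphere with a random sign in the last coordinate. Its moments are rational with polynomial bit length. The ellipsoid method [24] then computes the minimum within $2^{-k-1}$ in time $(nk)^{O(k)}$.

## C Polynomial dependence on the dimension for $\ell_2$

We first restrict to the influential directions, an idea also used in [25]. Let $Z'\sim\mathcal N(0,I/2)$ and
$$\Lambda=\mathbb E\big[\nabla F_{1/2}(Z')\,\nabla F_{1/2}(Z')^\top\big].$$
Lemma 1 gives $\operatorname{tr}\Lambda\le2$. The likelihood ratio for shifting $Z'$ by $w$ has second moment $e^{2|w|^2}$. Since $F=P_{1/2}F_{1/2}$, Cauchy–Schwarz gives
$$|\langle\nabla F(w),u\rangle|\le e^{\rho^2}\sqrt{u^\top\Lambda u}\qquad\text{for }|w|\le\rho.\tag{11}$$

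Put $\zeta=\frac13(\rho ke^{\rho^2})^{-2}$. For independent standard Gaussians $G,G'$, the matrix $\Lambda$ is the mean of
$$2f(Z'+G/\sqrt2)\,f(Z'+G'/\sqrt2)\,GG'^\top.$$
So $(d/\zeta)^{O(1)}\log(2/\alpha)$ samples give a symmetric estimate within $\zeta$ in operator norm, with probability $1-\alpha/2$.

Let $U$ be the span of the estimate's eigenvectors with eigenvalues above $2\zeta$. Then $\dim U\le2/\zeta$, and $u^\top\Lambda u\le3\zeta|u|^2$ for $u\perp U$. By (11), projecting a point of the threat ball onto $U$ changes $F$ by at most $1/k$.

The restriction of $F$ to $U$ is the Gaussian smoothing on $U$ of $z\mapsto\mathbb Ef(z+\Pi_{U^\perp}G)$. One evaluation of $f$ gives an unbiased estimate of this function in $[0,1]$, which is all that Appendix B needs. Compute $L_k$ on $U$ with failure probability $\alpha/2$, and subtract $1/k$. The result satisfies Theorem 4, and the total time is $d^{O(1)}\exp(O(k(\rho^2+\log k)))\log(2/\alpha)$.
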